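# Sharp Limits of Lyapunov–Metzler Cost Bounds for Switched Affine Systems With Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Russo, Incremona and Colaneri bound the average quadratic cost of a switched affine system with dwell time $T$ by means of Lyapunov–Metzler inequalities. This paper determines, up to constant factors, the best bound that such inequalities give for small $T$ when $N$ quadratic functions are allowed, $N$ being at least the number of modes. The state weight is assumed positive definite. The convex combinations that cancel the affine terms are assumed to exist, to be Hurwitz and to satisfy a rank condition. The original block-diagonal design gives order $T$ for every $N$. Full matrices give $T^{3/2}+T\delta_N$, where $\delta_N$ is the least norm of an average of at most $N$ affine terms. One extra term in the switching rule gives $T^2+T\delta_N^2$. The last two orders cannot be improved by removing the Metzler multipliers, nor by keeping them and using locally Lipschitz functions. For two modes with a badly approximable duty ratio, certifying the optimal order $T^2$ takes $\Theta(T^{-1/4})$ quadratic functions, and $\Theta(T^{-1/3})$ if switching is tied to a clock of period $T$. Finally, the tuning problem with full matrices is NP-hard to approximate within an exponential factor, even for scalar systems.

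*Index Terms*—Switched affine systems, dwell time, Lyapunov–Metzler inequalities, lower bounds, Diophantine approximation.

## I. Introduction

A switched affine system is usually operated at a point that is an equilibrium of none of its modes. Arbitrarily fast switching can stabilize such a point when it is the equilibrium of a Hurwitz average system [4]. Under a dwell-time constraint the state keeps oscillating, and a design is judged by the average cost that it can guarantee.

Russo, Incremona and Colaneri [1] obtain such a guarantee from one quadratic function per mode. They couple these functions by Lyapunov–Metzler inequalities [2] with a look-ahead of one dwell time, as in [3]. They pose the minimization of the guaranteed cost as a nonconvex problem that needs further study. Here we find the order of its value, and how much is gained by enlarging the design.

### A. State of the art for guaranteed-cost switching

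Sufficient conditions for practical stabilization under sampling or dwell time are given in [5], [6]. Recent extensions treat observers [7] and weighted $p$-norm Lyapunov functions [8]. In discrete time, Lyapunov–Metzler inequalities for affine systems appear in [9]. Minima of shifted quadratic functions, including functions centered along a cycle, are used in [10], [11]. The constructions below borrow that idea.

Less is known about the limits of these methods. For linear systems, Lyapunov–Metzler and S-procedure conditions are compared in [12]. Under arbitrary switching, no fixed number of quadratic pieces proves the stability of all stable linear systems of a given dimension [13], while graph-based cost bounds become exact as the graph grows [14]. We know of no earlier matching bounds for affine systems in terms of the dwell time and the number of functions.

### B. Contributions with respect to the state of the art

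Assume a positive definite state weight and the Hurwitz and rank conditions of Assumption 1. For small $T$, we prove that the best guaranteed cost with at most $N$ quadratic functions has the following order, uniformly in $N\ge M$. Here $M$ is the number of modes and $r$ is the rank of the affine terms.

| Design | Best guaranteed cost |
|---|---|
| Block-diagonal matrices, as in [1] | $T$ |
| Full matrices | $T^{3/2}+T\delta_N$ |
| Full matrices and a shifted switching threshold | $T^2+T\delta_N^2$ |
| Clocked switching, badly approximable affine terms | $T^2+TN^{1-2M/r}$ |

Thus the argument of [1] can be pushed from order $T$ to order $T^{3/2}$, and no further. A shifted threshold reaches $T^2$, which no switching signal can beat. The number of functions needed depends on the arithmetic of the affine terms, and can grow as a power of $1/T$ for one fixed planar system.

For quadratic functions, the lower bounds hold however the decrease condition is verified. With constant multipliers, those in the second and third rows also cover polytopic functions, which [1] proposes as further work. We also prove that the full-matrix tuning problem is NP-hard to approximate.

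### C. Structure of the paper

Section II defines the designs. Section III proves the lower bounds and Section IV attains them. Section V treats clocked switching, the number of functions and the complexity of tuning. Examples and conclusions follow in Sections VI and VII.

*Notation:* A prime denotes transposition, $|\cdot|$ the Euclidean norm and $|\cdot|_1$ the 1-norm. The $e_i$ are the coordinate vectors, $\mathbb N$ contains $0$, and $\tilde x=[x'\ 1]'$. The unit simplex of $\mathbb R^M$ is $\Lambda$, and $A_\mu=\sum_i\mu_iA_i$, $b_\mu=\sum_i\mu_ib_i$. We write $f\lesssim g$ if $f\le Kg$ for all $T\le T_0$, where $K$ and $T_0>0$ depend on the system but not on $N$ or $T$. The symbol $\asymp$ means that this holds in both directions.

## II. Problem Setup

Consider the system
$$\dot x=A_\sigma x+b_\sigma,\qquad z=Cx,\qquad \sigma(t)\in\{1,\dots,M\},\tag{1}$$
with $x\in\mathbb R^n$. Throughout, $C'C\ge qI$ with $q>0$, every $b_i$ is nonzero, $\|A_i\|\le L$ with $L\ge1$, and $0<T\le1/(4L)$. Let $\Phi_i^s$ be the flow of mode $i$, and let $J_i(x)=\int_0^T|C\Phi_i^sx|^2\,ds$.

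A *family* consists of nodes $k=1,\dots,N$. Each node carries a mode, and several nodes may carry the same one. The symbols $A_k,b_k,\Phi_k,J_k$ refer to the mode of node $k$. Each node also carries a function
$$v_k(x)=\tilde x'\tilde X_k\tilde x=(x-h_k)'X_k(x-h_k)+m_k,\qquad\tilde X_k>0.\tag{2}$$
Its look-ahead value and its dissipation rate are
$$w_k(x)=v_k(\Phi_k^Tx)+J_k(x),\qquad d_k(x)=\nabla v_k(x)'(A_kx+b_k)+|Cx|^2.$$
For $\varepsilon>0$, $\eta\in\{0,\varepsilon\}$ and rates $\pi_{kl}\ge0$, the Lyapunov–Metzler inequalities are
$$d_k(x)+\sum_{l\ne k}\pi_{kl}\bigl(w_l(x)-v_k(x)-\eta T\bigr)\le\varepsilon\qquad\forall k,\ \forall x.\tag{3}$$
With one node per mode, $\eta=0$, $h_k=0$ and $m_k=1$, this is the nonstrict form of [1, (31)]. Repeating a mode amounts to listing a subsystem several times, and the proof of the average-cost bound in [1, Thm. 3] does not use $h_k=0$. Hence (3) with $\eta=0$ describes what that proof can deliver.

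Condition (3) implies the multiplier-free condition
$$d_k(x)\le\varepsilon\quad\text{or}\quad\min_lw_l(x)\le v_k(x)+\eta T\qquad\forall k,\ \forall x.\tag{4}$$
The associated law holds the current node $k$ for a time $T$. It then waits until the second inequality in (4) holds, and moves to a minimizing node.

As in [1], let $V=v_k(x)$ while waiting. While holding, let $V$ be the cost remaining in the holding interval plus the value of $v_k$ at its end. Then $\dot V+|z|^2$ is zero while holding and at most $\varepsilon$ while waiting. Each move follows a complete holding interval and raises $V$ by at most $\eta T\le\varepsilon T$. Starting from node $k_0$, we therefore have
$$\int_0^t|z|^2\le w_{k_0}(x(0))+\varepsilon t,$$
so $\varepsilon$ bounds the average cost for either choice of $\eta$.

If decisions are allowed only at multiples of $T$, the same guarantee follows from the clocked condition
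$$\min_lw_l(x)\le v_k(x)+\varepsilon T\qquad\forall k,\ \forall x.\tag{5}$$

Over families with at most $N$ nodes, define the following infima of $\varepsilon$:

- $\varepsilon^{\rm d}_N$, subject to (3) with $\eta=0$ and block-diagonal $\tilde X_k$, that is, $h_k=0$;
- $\varepsilon^{\rm f}_N$, subject to (3) with $\eta=0$ and full matrices;
- $\varepsilon^{\rm s}_N$, subject to (3) with the shifted threshold $\eta=\varepsilon$;
- $\varepsilon^{\rm c}_N$, subject to the clocked condition (5).

Put $B=[b_1\cdots b_M]$ and $r=\operatorname{rank}B$. With $p$ ranging over $\mathbb N^M$, define
$$\delta_N=\min_{1\le|p|_1\le N}\frac{|Bp|}{|p|_1},\qquad\beta_N=\min_{1\le|p|_1\le N}|Bp|.$$
In particular $\delta_1=\min_i|b_i|>0$. The next assumption is needed only for the upper bounds.

**Assumption 1.** The set $\Lambda_0=\{\lambda\in\Lambda:b_\lambda=0\}$ is nonempty. For every $\lambda\in\Lambda_0$, the matrix $A_\lambda$ is Hurwitz and $\{b_i:\lambda_i>0\}$ spans the range of $B$.

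If the $b_i$ are affinely independent, this is Property 1 of [1] with positive weights. We address two problems:

*i)* find the orders of these infima as functions of $N$ and $T$;

*ii)* find how many functions are needed to reach the best order, and how hard the tuning is.

## III. Lower Bounds on the Guaranteed Cost

Every holding interval has a positive cost, and no function in a feasible family can be too flat.

**Lemma 1.** *For all $i$ and $x$, $J_i(x)\ge q\delta_1^2T^3/32$. If a family satisfies (4), then $X_k\ge\kappa I$ for every $k$, where $\kappa=q/(4L)$.*

*Proof:* Let $y(s)=\Phi_i^sx$ and $Y=\int_0^T|y|^2$. For $0\le s\le T/2$,
$$\tfrac T2b_i=y(s+\tfrac T2)-y(s)-\int_s^{s+T/2}A_iy.$$
Squaring, applying Cauchy–Schwarz and integrating in $s$ gives $T^3|b_i|^2/8\le3(1+L^2T^2/4)Y\le4Y$. This proves the first claim.

Let $\rho$ be the smallest eigenvalue among all the $X_k$, attained at node $k$ with unit eigenvector $e$. Apply (4) at $x=te$ and let $t\to\infty$. Along an unbounded sequence, either the first alternative holds or the second holds with a fixed $l$. Comparing coefficients of $t^2$ gives
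$$-2L\rho+q\le0\qquad\text{or}\qquad \mathrm e^{-2LT}(\rho+qT)\le\rho.$$
Since $\mathrm e^{2LT}-1\le4LT$, both imply $\rho\ge\kappa$. ∎

**Theorem 2.** *Let a family of at most $N$ quadratic functions satisfy (4). Let $\delta\ge\delta_N$ be the least norm of the average of $b_k$ over a nonempty set of its nodes. If $\varepsilon\le\kappa\delta_1^2/(128L)$, then*
$$\Delta:=\frac{16\varepsilon^2}{\kappa\delta_1^2}+\eta T\ \ge\ \max\Bigl\{\frac{q\delta_1^2T^3}{32},\ \frac{\kappa\delta^2T^2}{9}\Bigr\}.\tag{6}$$
*Consequently, without any restriction on $\varepsilon$,*
$$\varepsilon\gtrsim T^{3/2}+T\delta_N\ \text{ if }\eta=0,\qquad\varepsilon\gtrsim T^2+T\delta_N^2\ \text{ if }\eta=\varepsilon.\tag{7}$$
*If all $h_k=0$, then $\varepsilon\gtrsim T$ in both cases.*

*Proof:* Fix $k$ and follow $y(s)=\Phi_k^sh_k$ from the minimizer of $v_k$. Let $s_k\in[0,\infty]$ be the first time at which the second alternative of (4) holds. Before that time $d_k\le\varepsilon$, so Lemma 1 gives
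$$\kappa|y(s)-h_k|^2\le v_k(y(s))-m_k\le\varepsilon s\qquad(s\le s_k).\tag{8}$$

We first show that $s_k\le16\varepsilon/(\kappa\delta_1^2)$. If $s_k>0$, then $q|h_k|^2\le d_k(h_k)\le\varepsilon$, and hence $|A_kh_k+b_k|\ge\delta_1/2$. For $s\le1/(4L)$ we have $\|\mathrm e^{A_ks}-I\|\le1/2$, so
$$|y(s)-h_k|=\Bigl|\int_0^s\mathrm e^{A_kt}(A_kh_k+b_k)\,dt\Bigr|\ge s\delta_1/4.$$
By (8), $\min\{s_k,1/(4L)\}\le16\varepsilon/(\kappa\delta_1^2)\le1/(8L)$, which proves the claim.

Put $y_k=y(s_k)$, let $k^+$ minimize $w_l(y_k)$, and set $\xi_k=\Phi_{k^+}^Ty_k-h_{k^+}$. From (8) and $w_{k^+}(y_k)\le v_k(y_k)+\eta T$,
$$\kappa|y_k-h_k|^2\le\Delta,\qquad\kappa|\xi_k|^2+J_{k^+}(y_k)\le m_k-m_{k^+}+\Delta.$$
The map $k\mapsto k^+$ has a cycle of distinct nodes, along which the constants $m_k$ cancel. The averages of $\kappa|\xi_k|^2$ and of $J_{k^+}(y_k)$ over this cycle are therefore at most $\Delta$. Lemma 1 now gives the first bound in (6).

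For the second bound, integrate (1):
$$Tb_{k^+}-(h_{k^+}-h_k)=\xi_k-(y_k-h_k)-\int_0^TA_{k^+}\Phi^s_{k^+}y_k\,ds.\tag{9}$$
The integral has norm at most $L\sqrt{TJ_{k^+}(y_k)/q}$. Averaging (9) over the cycle cancels the differences $h_{k^+}-h_k$, and gives
$$T\delta\le2\sqrt{\Delta/\kappa}+L\sqrt{T\Delta/q}\le3\sqrt{\Delta/\kappa}.$$
This proves (6). If all $h_k=0$, take norms in (9) before averaging. Then (6) holds with $\delta_1$ in place of $\delta$.

The remaining claims are trivial if $\varepsilon>\kappa\delta_1^2/(128L)$ or $\varepsilon>T$. Otherwise they follow from (6), because $\Delta\lesssim\varepsilon^2$ when $\eta=0$ and $\Delta\lesssim\varepsilon T$ when $\eta=\varepsilon$. ∎

*Remark 3.1 (Origin of the exponent 3/2):* A holding interval costs at least order $T^3$. When $\eta=0$, this must be repaid at rate $\varepsilon$ while waiting. From the minimizer of $v_k$, waiting lasts only $O(\varepsilon)$. Hence $\varepsilon^2\gtrsim T^3$. ▽

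We now keep the multipliers and free the functions. For locally Lipschitz $v_k$, define $d_k$ using the upper right Dini derivative along the flow. The proof uses the Markov reading of the Metzler matrix, which goes back to [2].

**Theorem 3.** *Let at most $N$ nonnegative, locally Lipschitz functions $v_k$ satisfy (3) with constant rates. Then (7) holds.*

*Proof:* Put $\pi_{kk}=0$ and $\pi_k=\sum_l\pi_{kl}$. Let $k(t)$ be a stationary Markov chain with these jump rates and with distribution $\nu$. Discard the nodes with $\nu_k=0$. Let $x(t)$ start at $0$, follow the mode of $k(t)$, and be reset to $\Phi_l^Tx$ when the chain jumps to $l$. The generator of this process is
$$(\mathcal Lf)_k=\dot f_k+\sum_l\pi_{kl}(f_l\circ\Phi_l^T-f_k).$$
Set
$$\varphi_k=|Cx|^2+\sum_l\pi_{kl}J_l,\qquad a=T\sum_k\nu_k\pi_k,\qquad R=\varepsilon+\eta a.$$
Condition (3) reads $(\mathcal Lv)_k+\varphi_k\le\varepsilon+\eta T\pi_k$. Apply Dynkin's formula [15] on $[0,t]$, stopped at the $j$th jump so that the state is bounded. Using $v\ge0$ and letting $j\to\infty$ gives
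$$\mathbb E\int_0^t\varphi\le\sum_k\nu_kv_k(0)+Rt.$$

Second moments are finite, since the number of jumps is dominated by a Poisson variable. By the last inequality, $\mathbb E|x(t_j)|^2$ is bounded along some sequence $t_j\to\infty$. Along a subsequence, $t_j^{-1}\int_0^{t_j}\mathbb Ef$ converges to a limit $\langle f\rangle$ for every $f$ whose components are polynomials of degree at most two. This functional is positive, and it satisfies $\langle\mathcal Lf\rangle=0$ and $\langle\varphi\rangle\le R$.

Lemma 1 and the bound $|x|\lesssim|\Phi_l^sx|+T$ for $s\le T$ give $J_l(x)\gtrsim T(|x|^2+T^2)$. Therefore
$$\langle(1+T\pi_k)|x|^2\rangle+aT^2\lesssim R.\tag{10}$$

Let $\mathbf 1_k$ be the indicator of node $k$. Put $\bar x_k=\langle x\mathbf 1_k\rangle/\nu_k$ and $\xi_{kl}=\Phi_l^T\bar x_k-\bar x_l$, and write $u=x-\bar x_k$ at node $k$. For $f_k=|u|^2$,
$$(\mathcal Lf)_k=2u'(A_ku+A_k\bar x_k+b_k)+\sum_l\pi_{kl}\bigl(|\mathrm e^{A_lT}u+\xi_{kl}|^2-|u|^2\bigr).$$
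Terms linear in $u$ have zero mean, and $|\mathrm e^{A_lT}u|^2\ge(1-2LT)|u|^2$. Thus
$$\sum_{k,l}\nu_k\pi_{kl}|\xi_{kl}|^2\le2L\langle(1+T\pi_k)|u|^2\rangle\lesssim R.$$
By Cauchy–Schwarz, $\Xi:=\sum_{k,l}\nu_k\pi_{kl}|\xi_{kl}|\lesssim\sqrt{aR/T}$. We use this estimate twice.

First, the choice $f=(x-\bar x_l)\mathbf 1_l$ gives $\nu_l(A_l\bar x_l+b_l)=-\sum_k\nu_k\pi_{kl}\xi_{kl}$. Summing norms over $l$ and using (10) yields $\delta_1\lesssim\sqrt R+\sqrt{aR/T}$. Hence $R\gtrsim T/(1+a)$.

Second, the weights $\nu_k\pi_{kl}$ form a circulation, so they are a nonnegative combination of simple cycles, each of length at most $N$. Sum the relation
$$Tb_l=\bar x_l-\bar x_k+\xi_{kl}+O(T|\bar x_k|+T^2)$$
around each cycle, take norms, and recombine. With (10), this gives
$$a\delta_N\lesssim\Xi+\sum_k\nu_kT\pi_k(|\bar x_k|+T)\lesssim\sqrt{aR/T}.$$
Hence $R\gtrsim aT\delta_N^2$.

Writing $W=T^2+T\delta_N^2\lesssim T$, we have proved
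$$\varepsilon+\eta a\gtrsim aW+\frac T{1+a}.$$
If $a\le1$, then $\varepsilon\gtrsim T$. If $a>1$, then $\varepsilon\gtrsim\sqrt{TW}$ for $\eta=0$, and $\varepsilon\gtrsim W$ for $\eta=\varepsilon$. In all cases (7) follows. ∎

*Remark 3.2 (Scope of the lower bounds):* Theorems 2 and 3 bound the certified cost, which may exceed the actual cost of the resulting law. As in [1], all nodes have the same holding time $T$. Designs with mode-dependent holding times, such as pulse-width modulation with on-times proportional to $\lambda_i$, are not covered. Neither is (4) with nonquadratic functions. ▽

## IV. Designs That Attain the Lower Bounds

The designs place one quadratic function at each step of a well-balanced mode sequence. The first lemma is a weak form of Tijdeman's theorem [16].

**Lemma 4.** *Let $p\in\mathbb N^M$, $\ell=|p|_1\ge1$ and $\mu=p/\ell$. There are modes $i_1,\dots,i_\ell$ such that the vectors $g_t=\sum_{s\le t}e_{i_s}-t\mu$ satisfy $|g_t|_1\le2M$ and $g_0=g_\ell=0$.*

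*Proof:* Choose $i_{t+1}$ in the support of $\mu$ with $g_{t,i_{t+1}}\le0$. This is possible because the entries of $g_t$ sum to zero and vanish off that support. All entries then stay below $1$, so $|g_t|_1\le2M$. Finally, $g_\ell$ is an integer vector with zero sum and entries below $1$, so it vanishes. ∎

For $X>0$, a vector $\psi$ and a symmetric matrix $P$, write
$$v_{\psi,P}(x)=(x-T\psi)'(X+TP)(x-T\psi),$$
$$G_j=A_j'X+XA_j+C'C,\qquad G_\mu=\sum_j\mu_jG_j.$$

**Lemma 5.** *Suppose that $\psi^+=\psi+b_j+\zeta$ and $P^+-P+G_j\le-I$. Let $\varrho$ bound the norms of all $A_i,b_i$ and of $C,X,X^{-1},\psi,\zeta,P,P^+$. There are $K$ and $T_0>0$, depending only on $\varrho$, such that for $T\le T_0$ we have $X+TP>0$ and, with $u=x-T\psi$,*
$$v_{\psi^+,P^+}(\Phi_j^Tx)+J_j(x)-v_{\psi,P}(x)\le-\tfrac T2|u|^2-2Tu'X\zeta+K(T^2|\zeta|^2+T^3),\tag{11}$$
$$\nabla v_{\psi,P}(x)'(A_ix+b_i)+|Cx|^2\le2u'Xb_i+K(|u|^2+T^2).\tag{12}$$

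*Proof:* We have $\Phi_j^Tx-T\psi^+=\mathrm e^{A_jT}u-T\zeta+O(T^2)$, and $\Phi_j^sx=u+O(T|u|+T)$ for $s\le T$. The left side of (11) therefore equals
$$Tu'(P^+-P+G_j)u-2Tu'X\zeta+O(T^2|u|^2+T^2|u|+T^2|\zeta|^2+T^3).$$
By Young's inequality, the first two error terms are at most $T|u|^2/2+O(T^3)$ for small $T$. The left side of (12) equals $2u'Xb_i+O(|u|^2+T|u|+T^2)$. Positivity of $X+TP$ follows from the bounds on $X^{-1}$ and $P$. ∎

**Theorem 6.** *Under Assumption 1, uniformly in $N\ge M$,*
$$\varepsilon_N^{\rm d}\asymp T,\qquad\varepsilon_N^{\rm f}\asymp T^{3/2}+T\delta_N,\qquad\varepsilon_N^{\rm s}\asymp T^2+T\delta_N^2.$$
*The upper bounds hold with irreducible rate matrices and strict matrix inequalities. The value of the tuning problem [1, (43)] also has order $T$.*

*Proof:* The lower bounds follow from Theorem 2.

By compactness there is $\delta_*>0$ such that, whenever $\mu\in\Lambda$ and $|b_\mu|\le\delta_*$, the matrix $A_\mu$ is Hurwitz and $S_\mu=\sum_i\mu_ib_ib_i'$ is invertible on the range of $B$. Let $X_\mu$ solve $A_\mu'X+XA_\mu+C'C=-I$. On this compact set, $X_\mu$, $X_\mu^{-1}$ and the restricted inverse $S_\mu^{-1}$ are bounded.

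The set $\Lambda_0$ contains a positive vector. Indeed, take any $\lambda\in\Lambda_0$ and write $B\mathbf 1=By$, where $\mathbf 1$ is the vector of ones and $y$ vanishes off the support of $\lambda$. Then normalize $\lambda+t(\mathbf 1-y)$ for small $t>0$.

*Block-diagonal design.* Take a positive $\lambda\in\Lambda_0$ and one node per mode. Set $v_i=x'X_\lambda x+1$ and $\pi_{ij}=\lambda_j/(\lambda_iT)$. Then
$$w_j-v_i=Td_j+O(T^2)(1+|x|^2),\qquad\sum_j\lambda_jd_j=-|x|^2.\tag{13}$$
For $\eta=0$, the left side of (3) is $\lambda_i^{-1}[-|x|^2+O(T)(1+|x|^2)]$. So (3) holds strictly with $\varepsilon=O(T)$. This family has the form required in [1], and it remains feasible for $\eta=\varepsilon$. It proves all the upper bounds when $\delta_N$ exceeds a fixed positive constant.

*Cyclic design.* We may now assume that $\delta_N$ is below a small constant, in particular below $\delta_*$ and $\delta_1$. Let $p$ attain $\delta_N$, so that $2\le\ell=|p|_1\le N$. Put $\mu=p/\ell$ and $X=X_\mu$.

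The numbers $\chi_i=b_i'S_\mu^{-1}b_\mu$ satisfy $|\chi_i|\le K_1\delta_N$ for a constant $K_1$. Define
$$\theta=\sqrt T+4K_1\delta_N,\qquad\theta_i=\theta-(1+\theta)\chi_i.$$
We may assume $\theta\le1$. Then $\theta/2\le\theta_i\le3\theta/2$ and
$$\sum_i\mu_i(1+\theta_i)b_i=(1+\theta)(b_\mu-S_\mu S_\mu^{-1}b_\mu)=0.\tag{14}$$
Take the sequence of Lemma 4. Give node $t\in\mathbb Z/\ell\mathbb Z$ the mode $i_t$ and the function $v_{\psi_t,P_t}+1$, where
$$\psi_t=\sum_ig_{t,i}(1+\theta_i)b_i-\theta_{i_t}b_{i_t},\qquad P_t=-\sum_ig_{t,i}G_i.$$
These quantities are bounded independently of $N$ and $T$. By (14) and $G_\mu=-I$,
$$\psi_{t+1}=\psi_t+b_{i_{t+1}}+\theta_{i_t}b_{i_t},\qquad P_{t+1}-P_t+G_{i_{t+1}}=-I.$$

Let the only nonzero rates be $\pi_{t,t+1}=1/(T\theta_{i_t})$. Apply Lemma 5 with $\zeta=\theta_{i_t}b_{i_t}$, and add (12) to $\pi_{t,t+1}$ times (11). The terms linear in $u$ cancel. Since $T\le\theta^2$ and $\theta$ is small, the left side of (3) is at most
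$$\theta_{i_t}^{-1}\bigl(-\tfrac14|u|^2+K_2T\theta^2-\eta\bigr)\tag{15}$$
for a constant $K_2$. Thus (3) holds strictly with $\varepsilon=3K_2T\theta$ when $\eta=0$, and with $\varepsilon=K_2T\theta^2$ when $\eta=\varepsilon$. These are the stated orders. ∎

*Remark 4.1 (Optimality of the order $T^2$):* At least half of every interval between two switches can be covered by disjoint intervals of length $T$. By Lemma 1, every signal with dwell time $T$ therefore has average cost at least $q\delta_1^2T^2/64$. Under Assumption 1, $\delta_N\to0$ as $N\to\infty$. Hence $\inf_N\varepsilon_N^{\rm s}$ has the optimal order, whereas $\inf_N\varepsilon_N^{\rm f}\asymp T^{3/2}$. ▽

## V. Limit Cases and Parameter Tuning

### A. Clocked switching

Condition (5) is the limit case with no waiting phase. It covers every minimum $V$ of $N$ strictly convex quadratic functions that satisfies the Bellman inequality
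$$\min_i\{V(\Phi_i^Tx)+J_i(x)\}\le V(x)+\varepsilon T.$$
To see this, add a constant to $V$ and use one node for each pair of a piece and a mode. The resulting family has $MN$ nodes.

**Theorem 7.** *Every family of at most $N$ quadratic functions that satisfies (5) has $\varepsilon\gtrsim T^2+T\beta_N^2/N$.*

*Proof:* Since (5) implies (4) with $\eta=\varepsilon$, Lemma 1 applies. Let $k_0$ minimize $m_k$, and start at $x_0=h_{k_0}$. Let $k_{t+1}$ minimize $w_l(x_t)$, and put $x_{t+1}=\Phi^T_{k_{t+1}}x_t$. Summing (5) gives
$$\kappa|x_t-h_{k_t}|^2+\int_0^{tT}|z|^2\le t\varepsilon T.$$
For $t=1$, this yields $\varepsilon\ge q\delta_1^2T^2/32$. That proves the theorem if $NT>1/(4L)$.

Otherwise, two of the nodes $k_0,\dots,k_N$ coincide. Integrating (1) between the two visits gives
$$T\beta_N\le2\sqrt{N\varepsilon T/\kappa}+L\sqrt{NT}\sqrt{N\varepsilon T/q}\le3\sqrt{N\varepsilon T/\kappa}.$$
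Hence $\varepsilon\ge\kappa T\beta_N^2/(9N)$. ∎

### B. Number of quadratic functions

Assumption 1 implies $r<M$. Put $\gamma=M/r-1$ and consider the condition
$$|Bp|\ge c\,|p|^{-\gamma-\tau}\qquad\forall p\in\mathbb Z^M\setminus\{0\},\tag{16}$$
for some $c>0$. The matrix $B$ is *badly approximable* if (16) holds with $\tau=0$. For two modes, this is the case whenever $\lambda_1/\lambda_2$ is a quadratic irrational.

Almost every $B$ with columns in a given $r$-dimensional space satisfies (16) for every $\tau>0$. Indeed, within a bounded set of such matrices, those with $|Bp|<|p|^{-\gamma-\tau}$ have measure $O(|p|^{-M-r\tau})$, and the Borel–Cantelli lemma applies.

**Lemma 8.** *Assume (16). Let $\lambda\in\Lambda_0$ be positive and let $U$ be a neighborhood of $\lambda$ in $\Lambda$. For all large $N$, there are vectors $p^s\in\mathbb N^M$, indexed by $s\in\{\pm1\}^r$, whose lengths $\ell_s=|p^s|_1$ satisfy $\sum_s\ell_s\le N$ and $\ell_s\gtrsim N$, and such that*
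$$p^s/\ell_s\in U,\qquad|Bp^s|\lesssim N^{-\gamma+M^2\tau},\qquad0\in\operatorname{conv}\{Bp^s\}.$$
*The constants may depend on $\lambda$, $U$ and $\tau$.*

*Proof:* For $H\ge1$, give $\mathbb R^M$ the norm $\max\{|y|/H,\,H^\gamma|By|\}$. Its unit ball has volume $\gtrsim H^{M-r}H^{-\gamma r}=1$. By (16), nonzero integer vectors have norm $\gtrsim H^{-\tau}$.

Minkowski's second theorem [17] states that the product of the $M$ successive minima of $\mathbb Z^M$ is at most $2^M$ divided by this volume. So there are $M$ independent integer vectors of norm $\lesssim H^{(M-1)\tau}$. Rounding coordinates in this basis shows that every point lies within distance $R=KH^{(M-1)\tau}$ of $\mathbb Z^M$, for a constant $K\ge1$.

Let $f_s$ have coordinates $s$ in an orthonormal basis of the range of $B$, and let $B^\dagger$ be the pseudoinverse. Choose an integer vector $p^s$ within distance $R$ of
$$\Gamma RH\lambda+2RH^{-\gamma}B^\dagger f_s.$$
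Then $|Bp^s-2RH^{-\gamma}f_s|\le RH^{-\gamma}$. The vectors $Bp^s$ thus occupy all $2^r$ open orthants, so their convex hull contains $0$.

Moreover, $|p^s-\Gamma RH\lambda|\lesssim RH$, with a constant independent of $\Gamma$. For a large fixed $\Gamma$, it follows that $p^s$ is positive, $p^s/\ell_s\in U$ and $\ell_s\asymp RH$. Finally, choose $H$ so that $RH$ is a small fixed multiple of $N$. Then $RH^{-\gamma}=R^{1+\gamma}(RH)^{-\gamma}\lesssim N^{-\gamma+M^2\tau}$. ∎

The next design mixes several cycles whose errors cancel on average, in the spirit of Markov-chain modulation [18]. The probabilities serve only as multipliers, and the switching law stays deterministic.

**Theorem 9.** *Let Assumption 1 hold and let $B$ be badly approximable. Then, uniformly in $N\ge M$,*
$$\delta_N\asymp N^{-M/r},\qquad\varepsilon_N^{\rm c}\asymp T^2+TN^{1-2M/r}.\tag{17}$$
*For every sufficiently large constant $K_0$, as $T\to0$:*

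*a) the least $N$ with $\varepsilon_N^{\rm f}\le K_0T^{3/2}$ and the least $N$ with $\varepsilon_N^{\rm s}\le K_0T^2$ are both $\Theta(T^{-r/(2M)})$;*

*b) the least $N$ with $\varepsilon_N^{\rm c}\le K_0T^2$ is $\Theta(T^{-r/(2M-r)})$.*

*If $B$ only satisfies (16) for every $\tau>0$, then a) and b) hold up to factors $T^{o(1)}$.*

*Proof:* Condition (16) gives $\beta_N\gtrsim N^{-\gamma-\tau}$ and $\delta_N\gtrsim N^{-1-\gamma-\tau}$. For $\tau=0$, these bounds and Theorem 7 give the lower bounds in (17). Lemma 8 gives the upper bound on $\delta_N$.

For bounded $N$, averaging (13) with weights $\lambda_j$ gives $\varepsilon_N^{\rm c}\lesssim T$, which suffices. For large $N$, fix a positive $\lambda\in\Lambda_0$ and choose $X>0$ with $G_\lambda=-2I$. Apply Lemma 8 with $U=\{\mu\in\Lambda:G_\mu\le-I\}$. Put $\beta=\max_s|Bp^s|$, which is at most $1$ for large $N$. Choose probabilities $\omega_s$ with $\sum_s\omega_sBp^s=0$.

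Apply Lemma 4 to each $p^s$. For $1\le t\le\ell_s$, create a node $(s,t)$ with mode $i_t^s$ and function
$$v_{\psi_{s,t},P_{s,t}}+1+KT^2\beta^2\,t/\ell_s,$$
where
$$\psi_{s,t}=Bg_t^s-(1-t/\ell_s)Bp^s,\qquad P_{s,t}=-\sum_ig^s_{t,i}G_i.$$
These quantities are uniformly bounded, and $K$ is the resulting constant in Lemma 5.

For $t<\ell_s$, Lemma 5 applies to the step $(s,t)\to(s,t+1)$ with $\zeta=0$. It gives
$$w_{s,t+1}-v_{s,t}\le KT^3+KT^2\beta^2/\ell_s.$$
All terminal nodes $(s,\ell_s)$ carry the same function $v_*=x'Xx+1+KT^2\beta^2$. The step from a terminal node to $(s,1)$ has $\zeta=-Bp^s$. Averaging (11) with weights $\omega_s$ cancels the linear terms, and gives
$$\sum_s\omega_sw_{s,1}-v_*\le KT^3+KT^2\beta^2\sum_s\omega_s/\ell_s.$$
Hence (5) holds with
$$\varepsilon=K\Bigl(T^2+\frac{T\beta^2}{\min_s\ell_s}\Bigr)\lesssim T^2+TN^{-1-2\gamma}.$$
This proves (17). Statements a) and b) follow from Theorem 6 and (17) by comparing the two terms of each bound.

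For small $\tau>0$, the same argument changes the exponents of $N$ by $O(\tau)$. The constant $K$ multiplying $T^2$ does not change, since $\beta\le1$ for large $N$. Letting $\tau\to0$ proves the last claim. ∎

### C. Complexity of tuning

Consider the tuning problem [1, (43)] with one node per mode, but with full matrices $\tilde X_i>0$. Let $\varepsilon^\star$ be its infimum.

**Theorem 10.** *There is $c>0$ such that approximating $\varepsilon^\star$ within a factor $2^{c\mathcal N}$ is NP-hard, where $\mathcal N$ is the binary length of the rational data, including $T$. This holds even for $n=1$, $A_i=-1$ and $C=1$.*

*Proof:* Given positive integers $a_1,\dots,a_M$, it is NP-complete to decide whether some of the first $M-1$ add up to $a_M$ [19]. Put $D=\max_ia_i$, $b_i=a_i/D$ for $i<M$, and $b_M=-a_M/D$. Let $T=4^{-j}$ with $j\ge2$. We may take $L=q=1$, so $\kappa=1/4$.

If there is no solution, then $\delta\ge1/(MD)$ and $\delta_1\ge1/D$ in Theorem 2. Therefore
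$$\varepsilon^\star\ge\min\Bigl\{\frac1{512D^2},\frac T{48MD^2}\Bigr\}=\frac T{48MD^2}.$$

If there is a solution, list mode $M$ first and then the selected modes. The partial sums $\Sigma_t$ of their affine terms lie in $[-1,0]$, and the last one is zero. Use the cyclic design of Theorem 6 on this list, with
$$X=1,\quad P_t=0,\quad\theta_i=\theta=\sqrt T,\quad\psi_t=(1+\theta)\Sigma_t-\theta b_{i_t}.$$
Here $G_i=-1$, and Lemma 5 applies with an absolute bound $\varrho$. By (15), the inequalities on the cycle hold strictly with $\varepsilon=KT^{3/2}$ for $T\le T_0$, where $K$ and $T_0$ are absolute constants.

For each unused mode $k$, set $v_k=w_M+x^2+1$ and let $\pi_{kM}$ be its only nonzero rate. Its inequality reads $d_k-\pi_{kM}(1+x^2)<\varepsilon$, which holds for large $\pi_{kM}$. All matrix inequalities are strict, so a small perturbation makes the rate matrix irreducible. Hence $\varepsilon^\star\le KT^{3/2}$.

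The two cases differ by a factor of at least $2^j/(48KMD^2)$. Let $\mathcal N_0$ be the larger of $\lceil\log_2D\rceil$ and the binary length of the system data. Take $j=4\mathcal N_0+j_0$ with a large absolute constant $j_0$. The gap then exceeds $2^{\mathcal N_0}$, while $\mathcal N=O(\mathcal N_0)$. ∎

*Remark 5.1 (Nature of the hardness):* The reduction uses exponentially small dwell times. It does not show strong NP-hardness, and it makes no claim about the block-diagonal problem. ▽

## VI. Illustrative Examples

Take the unstable planar modes of [1, Sec. VI-A], with $C=I$ and an adjustable second affine term:
$$A_1=\begin{bmatrix}-2&0.3\\-2&1\end{bmatrix},\quad A_2=\begin{bmatrix}1&2\\-0.3&-4\end{bmatrix},\quad b_1=\begin{bmatrix}1\\-1\end{bmatrix},\quad b_2=-\rho b_1.$$
The only element of $\Lambda_0$ is $(\rho,1)/(1+\rho)$. For $1/2<\rho<4$, the matrix $\rho A_1+A_2$ has negative diagonal entries and off-diagonal entries of opposite signs. It is therefore Hurwitz, and Assumption 1 holds with $M=2$ and $r=1$.

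### A. Rational duty ratio

The example in [1] has $\rho=1$, so $\delta_2=0$. By Theorem 6, the best tuning of the original inequalities gives order $T$. With the same number of matrices, freeing their affine entries gives $T^{3/2}$. Shifting the threshold as well gives the optimal order $T^2$.

### B. Irrational duty ratio

Let $\rho=\sqrt2$. For every nonzero integer vector $p$,
$$|p_1-\sqrt2p_2|\ge\frac1{|p_1|+\sqrt2|p_2|},$$
so $B$ is badly approximable. Theorems 6 and 9 give
$$\varepsilon_N^{\rm f}\asymp T^{3/2}+\frac T{N^2},\qquad\varepsilon_N^{\rm s}\asymp T^2+\frac T{N^4},\qquad\varepsilon_N^{\rm c}\asymp T^2+\frac T{N^3}.$$
No fixed number of functions now improves on order $T$ in any of these designs. Certifying order $T^2$ takes $\Theta(T^{-1/4})$ functions with a waiting phase, and $\Theta(T^{-1/3})$ with a clock.

## VII. Conclusions

For a positive definite state weight and under Assumption 1, the best guaranteed cost of [1] has order $T$. The same argument with full matrices and repeated modes reaches exactly $T^{3/2}$, and a shifted switching threshold reaches the optimal order $T^2$. Both improvements require a short mode sequence whose affine terms almost cancel. This makes the size of the design a question of Diophantine approximation, and it makes full-matrix tuning as hard as subset sum. Singular state weights, and the exact clocked order for arbitrary affine terms, remain open.
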